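# An Airy Law for the Lag of a Normed Eigenvector Process and Application to Online Principal Component Analysis at a Regular Spectral Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normed process of Oja can be run on the empirical covariance matrix of all the observations received so far. We ask how much explained variance it loses against the batch analysis of the same observations, when their number is proportional to the dimension $p$. The data are affine images of i.i.d. variables having all moments, and the upper spectral edge is regular. One observation is added per step, the steps are $a_k=ck^{-\alpha}$ with $0<\alpha<1$, and the process starts at a time proportional to $p$ from a slightly randomized frame. On a time average, the loss is proved to be equivalent to the first Airy zero times an explicit scale of order $(ka_k)^{-2/3}$. This holds for any fixed number of components, with the expectation estimated online, and for normed analysis with estimated variances if $\alpha>1/4$. For identity covariance and metric, the law holds at a given step, and the distribution of the iterate over the batch eigenvectors has an explicit limit.

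**Keywords:** Airy Function, Data Stream, High Dimension, Principal Component Analysis, Stochastic Approximation.

## 1 Introduction

An online principal component analysis (PCA) replaces the diagonalization of a covariance matrix by one inexpensive iteration per observation. If each iteration uses the covariance matrix of the whole past, no information is discarded. The only loss comes from the fact that the matrix moves while it is being diagonalized. This article computes that loss.

The transpose of $x$ is written $x'$, and $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ are the eigenvalues of a symmetric matrix $A$. The *spectral measure* of $A$ at $x$ is defined by $\mu(f)=x'f(A)x$. The zeros of the Airy function $\mathrm{Ai}$ are $-\nu_1>-\nu_2>\dots$, with $\nu_1=2.3381\ldots$

Let $Z_1,Z_2,\dots$ be i.i.d. in $\mathbb R^p$, let $\overline Z_k$ be the mean of the first $k$ of them, and let $M_k$ be a metric, known or estimated. Monnez and Skiredj [1, Section 3.3], [2] study the following form of the process of Oja and Karhunen [3]:
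$$X_{k+1}=\frac{(I+a_kB_k)X_k}{\|(I+a_kB_k)X_k\|},\qquad B_k=\frac1k\sum_{i=1}^k z_{ki}z_{ki}',\qquad z_{ki}=M_k^{1/2}(Z_i-\overline Z_k).\tag{1}$$
Several vectors $X_k^1,\dots,X_k^r$ are handled by Gram–Schmidt orthonormalization. Put $W_k^i=\langle X_k^i,B_kX_k^i\rangle$ and call $\lambda_i(B_k)-W_k^i$ the *lag*. In fixed dimension and with distinct eigenvalues, the results of [1] imply that $\sum a_k|\lambda_i(B_k)-W_k^i|$ converges. But the process is intended for very large $p$. What does the lag become when $p$ is comparable to $k$?

Several neighbouring problems are well understood. For Oja's process with independent updates, see the gap-free bounds of [4], [5] and the analysis of the spiked model in [6]; they compare the iterate with the population matrix. For the power method on a fixed matrix, see [9], and [10] for sample covariance matrices. The tracking analyses [7], [8] compare a perturbation with a spectral gap, whereas here one observation changes $B_k$ by a matrix of norm of order one and the top gaps tend to zero. The closest exact computation that we know is the mean-field solution, by Bessel functions, of a linear system with non-symmetric Ornstein–Uhlenbeck coefficients [11]. We know of no earlier determination of the lag in this regime, even of its order.

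Our results require the assumptions of Section 3. These are i.i.d. underlying variables with all moments, a regular upper edge (so no detached eigenvalue), steps $a_k=ck^{-\alpha}$ with $0<\alpha<1$, and a slightly randomized start at a time $m$, where $m$ and the running time $n-m$ are of order $p$.

a) For a general covariance matrix and each fixed $i$,
$$\sum_{k=m}^{n-1}a_k\big(\lambda_i(B_k)-W_k^i\big)\sim\nu_1\sum_{k=m}^{n-1}a_k\varepsilon_k$$
in probability, with an explicit $\varepsilon_k\asymp(ka_k)^{-2/3}$. For normed PCA we need $\alpha>1/4$ (Corollary 7).

b) For identity covariance and metric,
$$\lambda_i(B_n)-W_n^i\sim\nu_1\,(p/n)^{1/6}(4na_n)^{-2/3}\tag{2}$$
in probability, and the rescaled spectral measure of $B_n$ at $X_n^i$ converges to an explicit density (Corollary 9).

The exponent has a simple heuristic explanation. Eigenvectors within $\varepsilon$ of the edge are renewed after about $p\sqrt\varepsilon$ observations, while the process needs about $1/(a_k\varepsilon)$ steps to select them.

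The proof derives a closed equation for the spectral measure. For a general covariance matrix we obtain it by reading the stream backwards. Transposition preserves the singular values of $\prod(I+a_kB_k)$, and, given the unordered sample, the conditional second moment of the last observation is $B_k$ itself.

Some tools are borrowed. Following a resolvent through random rank-one updates is the method of [12]. The limiting evolution is that of Biane's free Markov processes [13] near an edge [14], with an added potential. The Airy spectrum of the resulting operator $\sqrt{-\Delta}+|x|^2$ is known [15], [16]. The static estimates come from [17], and the use of exterior products from [1].

Section 2 treats a general sequence of matrices, first on a time average and then at a given step. Section 3 checks its assumptions for PCA, and Section 4 concludes.

## 2 Lag of a normed process

All limits are taken as $p\to\infty$, with $r$ fixed. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-D})$ for every $D$. We write $o_*(1)$ for a variable whose absolute value is w.o.p. below any fixed positive number. These bounds are always uniform in the deterministic times and adapted vectors involved, so polynomially many of them hold simultaneously.

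Let $A_0,\dots,A_J$, with $J=O(p)$, be symmetric $p\times p$ matrices adapted to a filtration $(T_j)$. Given numbers $h_j>0$, put
$$s_j=h_0+\dots+h_{j-1},\quad R_j(b)=(bI+A_j)^{-1},\quad U_{k,l}=\big(I-\tfrac12h_{l-1}A_{l-1}\big)\cdots\big(I-\tfrac12h_kA_k\big).$$

### 2.1 First case: the mean lag

#### 2.1.1 Theorem on the growth rate

We use three assumptions.

(H1a) $s_J/\log p\to\infty$. There are a number $b_*\ge1$ with $b_*\max_jh_j\to0$ and an event $\Omega$ of overwhelming probability on which $0\le A_j\le b_*I$ for all $j$.

(H1b) W.o.p., $A_0$ has at least $r$ eigenvalues in $[0,1]$.

(H2a) For fixed $b\ge1$ and $S>0$, for $0\le s_l-s_k\le S$ and for $T_j$-measurable vectors $u_j$ of norm at most 1,
$$\sum_{j=k}^{l-1}u_j'\big(R_{j+1}(b)-R_j(b)+2\sqrt b\,h_jR_j(b)^2\big)u_j=o_*(1).$$

**Theorem 1** *Under H1a,b and H2a, the $r$ largest singular values of $U_{0,J}$ satisfy $s_J^{-1}\log\sigma_i^2=-\nu_1+o_*(1)$.*

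Two lemmas are needed. For a function $\psi$ with $\|\psi\|_*=\int_0^\infty(t+t^2)|\psi(t)|\,dt<\infty$, define the bounded continuous function
$$\widehat\psi(y)=\int_0^\infty\psi(t)\,\frac{\sin(t\sqrt y)}{\sqrt y}\,dt,\qquad y\ge0.$$
Let $\psi_i(t)=\mathrm{Ai}(t-\nu_i)$ and $\phi_i=\widehat\psi_i$. The $\psi_i$ form an orthogonal basis of $L^2(0,\infty)$. They are the Dirichlet eigenfunctions of $\mathcal A=-d^2/dt^2+t$, with eigenvalues $\nu_i\asymp i^{2/3}$.

**Lemma 2** *1) $\phi_1>0$ on $[0,\infty)$.*

*2) The linear span of the functions $e^{-vt}$, $v\ge1$, is dense for $\|\cdot\|_*$.*

*3) The only probability measure on $[0,\infty)$ with $\mu(\phi_i)=0$ for all $i\ge2$ is*
$$\mu_*(dy)=\frac1{\pi\,\mathrm{Ai}'(-\nu_1)}\Big(\int_0^\infty\mathrm{Ai}(t-\nu_1)\sin(t\sqrt y)\,dt\Big)dy.$$
*Its mean is $\nu_1$, and its density is equivalent to $\frac2\pi y^{-5/2}$ at infinity.*

**Lemma 3** *Assume H1a and H2a. Let $F$ be a $T_k$-measurable subspace of dimension at most $r$, and let $s=s_l-s_k\ge0$ be bounded. Uniformly over unit vectors $x\in F$, with $x_l=U_{k,l}x$:*

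*1) for each fixed $i$, $\;x_l'\phi_i(A_l)x_l=e^{-\nu_is}\,x'\phi_i(A_k)x+o_*(1)$;*

*2) $\|x_l\|^2\le e^{-\nu_1s}\big(e^{-s}+K\,x'\phi_1(A_k)x\big)+o_*(1)$, where $K$ is a numerical constant.*

**Proof of Lemma 2**

1) On $\mathbb R^3$, the function $\psi_1(|x|)/|x|$ is a positive eigenfunction of $-\Delta+|x|$. It is therefore the ground state, which is unique up to a factor. Its Fourier transform is $\Psi(\xi)=4\pi\phi_1(|\xi|^2)$. In Fourier variables the quadratic form is
$$\int|\xi|^2\Psi^2\,d\xi+c_0\iint\frac{(\Psi(\xi)-\Psi(\xi'))^2}{|\xi-\xi'|^4}\,d\xi\,d\xi',\qquad c_0>0.$$
It does not increase when $\Psi$ is replaced by $|\Psi|$. Uniqueness and $\Psi(0)>0$ give $\Psi\ge0$. At a zero of $\Psi$, the integral formula for $\sqrt{-\Delta}$ would give $\sqrt{-\Delta}\,\Psi<0$. This contradicts $\sqrt{-\Delta}\,\Psi=(\nu_1-|\xi|^2)\Psi$.

2) A function bounded by $C(t+t^2)$ and orthogonal to these exponentials has zero Laplace transform, so it vanishes. Apply the Hahn–Banach theorem.

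3) Let $\mu$ be such a measure and put $u(t)=\int y^{-1/2}\sin(t\sqrt y)\,\mu(dy)$. Then $|u(t)|\le t$ and $\mu(\phi_i)=\int u\psi_i$. Hence, for some $c_1$, the function $g=u-c_1\psi_1$ is orthogonal to every $\psi_i$.

Let $f(t)=e^{-vt}$ and $s>0$. The eigenfunction expansion of $e^{-s\mathcal A}f$ converges in $L^1(t\,dt)$, because $\int t|\psi_i|\,dt/\|\psi_i\|_2$ grows polynomially. Thus $\int g\,e^{-s\mathcal A}f=0$. The Feynman–Kac formula gives $0\le e^{-s\mathcal A}f\le e^{v^2s}f$, so we may let $s\to0$ and obtain $\int gf=0$. Therefore $g=0$.

Since $u(t)/t\to1$ at $0$, we have $u=\psi_1/\psi_1'(0)$. This determines the Stieltjes transform $\int(v^2+y)^{-1}\mu(dy)=\int uf$, and hence $\mu$.

Conversely, $\mu_*$ is positive by 1), and sine inversion shows that it has this function $u$. We have $\psi_1(0)=\psi_1''(0)=0$ and $\psi_1^{(4)}(0)=2\psi_1'(0)$, so integration by parts gives the stated tail. The mass is then $u'(0)=1$ and the mean is $-u'''(0)=\nu_1$. ■

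**Proof of Lemma 3**

1) The difference of the two sides is a quadratic form on $F$. By polarization it suffices to treat one $T_k$-measurable unit vector $x$. Let $\mu_j$ be the spectral measure of $A_j$ at $x_j=U_{k,j}x$. On $\Omega$, for large $p$,
$$\|x_{j+1}\|^2=\mu_j\big((1-\tfrac12h_jy)^2\big)\le\|x_j\|^2-\tfrac34h_j\mu_j(y).\tag{3}$$
Thus $\|x_j\|\le1$ and $\sum_jh_j\mu_j(y)\le4/3$. We claim that, whenever $\|\psi\|_*<\infty$,
$$\mu_l(\widehat\psi)-\mu_k(\widehat\psi)+\sum_{j=k}^{l-1}h_j\,\mu_j\big(\widehat{t\psi}+y\widehat\psi\big)=o_*(1).\tag{4}$$

For $\psi=e^{-vt}$ with $v\ge1$, we have $\widehat\psi=f:=(v^2+y)^{-1}$ and $\widehat{t\psi}=2vf^2$. Writing $R_j=R_j(v^2)$,
$$\mu_{j+1}(f)-\mu_j(f)=x_{j+1}'(R_{j+1}-R_j)x_{j+1}-h_j\mu_j(yf)+O\big(h_j^2\mu_j(y)\big),$$
and $x_{j+1}'R_j^2x_{j+1}=\mu_j(f^2)+O(h_j)$. The vector $x_{j+1}$ is $T_j$-measurable, so H2a with $u_j=x_{j+1}1_{\{\|x_{j+1}\|\le1\}}$ gives (4). On $\Omega$ the left side of (4) is $O(\|\psi\|_*)$, so the claim follows by density.

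Since $\psi_i(0)=0$, two integrations by parts give $y\phi_i=-\widehat{\psi_i''}$. Hence $\widehat{t\psi_i}+y\phi_i=\nu_i\phi_i$. Equation (4) holds simultaneously at all intermediate times, and the discrete Gronwall lemma gives 1).

2) As $\phi_1$ is continuous and positive, there is $K$ such that $\frac34y\ge\nu_1+1-K\phi_1(y)$ for all $y\ge0$. By (3),
$$\|x_{j+1}\|^2\le\big(1-(\nu_1+1)h_j\big)\|x_j\|^2+Kh_j\mu_j(\phi_1).$$
Insert 1) and use $\int_0^se^{-(\nu_1+1)(s-t)}e^{-\nu_1t}dt\le e^{-\nu_1s}$. ■

**Proof of Theorem 1**

Fix $S$, cut $[0,s_J]$ into intervals of lengths in $[S,3S]$, and put $\Phi=\sup\phi_1$.

*Part 1: upper bound.* Apply Lemma 3 to the successive images of each vector of the canonical basis. W.o.p., every interval, of length $s$ say, multiplies the squared norm by at most $(2+K\Phi)e^{-\nu_1s}$. Hence
$$\log\sigma_1^2\le\log p-\nu_1s_J+\frac{s_J}S\log(2+K\Phi).$$
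Since $S$ is arbitrary and $\log p=o(s_J)$, the upper bound follows.

*Part 2: a stable property.* Fix $0<\rho\le1/(3K)$ and take $S$ with $e^{-S}\le K\rho$. Call $F$ *$\rho$-good at step $k$* if $x'\phi_1(A_k)x\ge\rho\|x\|^2$ on $F$. For such an $F$, a unit vector $x\in F$ and $S\le s_l-s_k\le3S$, Lemma 3 gives
$$\|x_l\|^2\le\big(2K+o_*(1)\big)\,x_l'\phi_1(A_l)x_l.$$
So, w.o.p., if $F$ is $\rho$-good at step $k$, then $U_{k,l}F$ is $\rho$-good at step $l$.

*Part 3: lower bound.* Take also $\rho\le\min_{[0,1]}\phi_1$. By H1b, the span $F$ of the $r$ lowest eigenvectors of $A_0$ is $\rho$-good. By Part 2 its images are $\rho$-good at the ends of all the intervals. Each interval therefore multiplies $x_j'\phi_1(A_j)x_j$ by $(1+o_*(1))e^{-\nu_1s}$, uniformly in $x\in F$. For every unit $x\in F$,
$$\|U_{0,J}x\|^2\ge\frac\rho\Phi\exp\big(-(\nu_1+o_*(1))s_J\big).$$
The min-max principle gives the same bound for $\sigma_r^2$. ■

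#### 2.1.2 Simultaneous treatment of several vectors

Apply the factors $I-\frac12h_jA_j$, $0\le j<J$, to a frame of $r$ vectors, in either increasing or decreasing order of $j$, and orthonormalize after each step. Let $X_j^1,\dots,X_j^r$ be the frame to which factor $j$ is applied.

(H3) The initial frame is the orthonormalization of the vectors $Y^i+\kappa\Gamma^i$, $i\le r$. Here $\|Y^i\|\le1$ and $p^{-D_0}\le\kappa\le1$ for a fixed $D_0$. The $\Gamma^i$ are independent standard Gaussian vectors, independent of the family formed by the $Y^i$ and the matrices.

This quantifies the absolute continuity required of the start in [1]. The choice $Y^i=0$ gives a uniformly distributed frame.

**Corollary 4** *Under H1a,b, H2a and H3, for either order and for $i\le r$, $\;s_J^{-1}\sum_jh_j\langle X_j^i,A_jX_j^i\rangle\to\nu_1$ in probability.*

**Proof**

The product $U$ of the factors is $U_{0,J}$ or its transpose, so Theorem 1 gives its singular values. Let $\mathbf X_j$ have columns $X_j^1,\dots,X_j^i$, and let $\mathbf X=(X^1,\dots,X^i)$ be the initial matrix. On $\Omega$, the squared volume $\mathcal V=\|UX^1\wedge\dots\wedge UX^i\|^2$ satisfies
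$$\log\mathcal V=\sum_j\log\det\big(\mathbf X_j'(I-\tfrac12h_jA_j)^2\mathbf X_j\big)=-(1+o(1))\sum_jh_j\sum_{q\le i}\langle X_j^q,A_jX_j^q\rangle.$$

If $V$ contains the first $i$ right singular vectors of $U$, then
$$\det(V'\mathbf X)^2\le\frac{\mathcal V}{\sigma_1^2\cdots\sigma_i^2}\le1.$$
With probability $1-O(1/p)$, each $V'(Y^q+\kappa\Gamma^q)$ is at distance at least $\kappa/p$ from the span of the preceding ones, and $\|Y^q+\kappa\Gamma^q\|\le3\sqrt p$. Then $\log|\det V'\mathbf X|=O(\log p)$, so $s_J^{-1}\log\mathcal V\to-i\nu_1$. Subtract the result for $i-1$. ■

### 2.2 Second case: the lag at a given step

Here the factors act in increasing order. Let $F_0$ be a $T_0$-measurable subspace of dimension $r$ and put $F_j=U_{0,j}F_0$. We add two assumptions, in which $C$ is a constant.

(H2b) For $1\le b\le2b_*$ and $T_j$-measurable $u$ of norm at most 1,
$$\big|E\big[1_\Omega\,u'(R_{j+1}(b)-R_j(b))u\big]\big|\le Ch_jb^{-3/2}.$$

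(H4) With probability tending to 1, there is $k$ with $s_k\le s_J/2$ and $x'A_kx\le C\|x\|^2$ on $F_k$.

**Theorem 5** *Under H1a, H2a,b and H4, the spectral measure of $A_J$ at $x$ converges in probability to $\mu_*$ for the Wasserstein distance of order 1, uniformly over unit vectors $x\in F_J$. In particular $x'A_Jx\to\nu_1$.*

**Proof**

Write $\bar\mu$ for this spectral measure.

*Part 1: convergence of $\bar\mu(\phi_i)$.* By H4, Markov's inequality and the positivity of $\phi_1$, some $F_k$ with $s_k\le s_J/2$ is $\rho$-good, for a fixed small $\rho$. Part 2 of the proof of Theorem 1 holds simultaneously for all pairs of steps. So, with probability tending to 1, $F_k$ is $\rho$-good whenever $s_k\ge3s_J/4$.

If $s=s_J-s_k$ is bounded, Lemma 3 then gives, for unit $x\in F_k$,
$$\|U_{k,J}x\|^2\ge\frac\rho{2\Phi}e^{-\nu_1s}.\tag{5}$$
Consequently $|\bar\mu(\phi_i)|\le C_ie^{-(\nu_i-\nu_1)s}+o_*(1)$. As $s$ can be arbitrarily large, $\bar\mu(\phi_i)\to0$ in probability for each $i\ge2$.

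*Part 2: a tail bound.* Take $k$ with $1\le s_J-s_k\le2$, a $T_k$-measurable unit vector $x$, and $\mu_j$ as in Lemma 3. Put
$$\chi_b(y)=\frac{y^2}{(y+b)(y+2b)}=1+\frac b{y+b}-\frac{4b}{y+2b},\qquad q_j(b)=E[1_\Omega\,\mu_j(\chi_b)].$$
For $y\le b/36$ we have $\chi_b\le\chi_{b/36}/432$. Hence, for all $y\ge0$,
$$y\chi_b\ge\frac b{36}\Big(\chi_b-\frac{\chi_{b/36}}{432}\Big).$$
Using $(1-\frac12h_jy)^2\le1-\frac34h_jy$ and H2b, we obtain for $36\le b\le b_*$
$$q_{j+1}(b)\le\Big(1-\frac{h_jb}{48}\Big)q_j(b)+\frac{h_jb}{48}\Big(\frac{q_j(b/36)}{432}+Cb^{-3/2}\Big).$$

Let $Q_i$ be the maximum of $q_j(36^i)$ over the steps with $s_j-s_k\ge6^{-1}+\dots+6^{-i}$. These steps include $J$, and $Q_0\le1$. For $36^i\le b_*$ the recursion gives
$$Q_i\le2e^{-6^i/48}+\frac{Q_{i-1}}{432}+C\,216^{-i}.$$
Therefore $216^iQ_i$ is bounded. Since $\chi_b\ge1/6$ on $[b,\infty)$, we get $E[1_\Omega\,\mu_J([b,\infty))]=O(b^{-3/2})$ for all $b\ge1$. Thus $E[1_\Omega\,\mu_J(y^{5/4})]=O(1)$.

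*Part 3: conclusion.* Apply Part 2 to an orthonormal basis of $F_k$ and use (5). The supremum over $F_J$ of $\bar\mu(y^{5/4})$ is bounded in probability. For each $L$, the probability measures with $\mu(y^{5/4})\le L$ form a compact set for the Wasserstein distance, and the maps $\mu\mapsto\mu(\phi_i)$ are continuous. By Lemma 2, the only possible common zero of these maps for $i\ge2$ is $\mu_*$. Part 1 finishes the proof. ■

## 3 Application to sequential principal component analysis in high dimension

We run (1) from step $m$ to step $n$. For a covariance matrix $\Sigma$, let $w_k$ be the minimizer of the convex function
$$f_k(w)=\frac1w+\frac1k\operatorname{tr}\big(\Sigma(I-w\Sigma)^{-1}\big),\qquad0<w<1/\|\Sigma\|,$$
and define
$$\lambda_k^+=f_k(w_k),\qquad\beta_k^3=\tfrac12f_k''(w_k),\qquad\varepsilon_k=\beta_k^{-1}\big(4ka_kw_k^2\big)^{-2/3}.$$
The number $\lambda_k^+$ is the upper edge of the Marchenko–Pastur law associated with $\Sigma$. In the assumptions below, $\tau>0$, $c>0$ and $\alpha$ are fixed.

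(H3') H3 holds at step $m$, with the $\Gamma^i$ independent of the $Y^i$ and the data taken together. The observations after step $m$ are independent of the family $(Z_1,\dots,Z_m,Y^i,\Gamma^i)$.

(H5a) $Z_k=\theta+\Sigma^{1/2}\xi_k$. The components of the $\xi_k$ are i.i.d., with a fixed law of mean 0 and variance 1 having all moments.

(H5b) $\tau I\le\Sigma\le\tau^{-1}I$, and $w_k\|\Sigma\|\le1-\tau$ for $m-1\le k\le n$.

(H6) $m\ge\tau p$, $\;m+\tau p\le n\le p/\tau$, and $a_k=ck^{-\alpha}$ with $0<\alpha<1$.

(H7a) $M_k=I$.

(H7b) (Normed PCA) $M_k^{-1}$ is the diagonal matrix of the unbiased sample variances, $\Sigma$ has unit diagonal, and $\alpha>1/4$.

H5b is the regular edge condition of El Karoui [18]. It holds for instance for $\Sigma=I$, and for distinct eigenvalues equally spaced in $[1,2]$. Under H7b, $B_k$ is unchanged when the variables are rescaled. It may be defined arbitrarily on the negligible event that a sample variance vanishes.

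The numbers $w_k$, $\lambda_k^+$ and $\beta_k$ are of order one and change by $O(1/p)$ per step. With $\varepsilon=\varepsilon_n$,
$$\varepsilon_k\asymp\varepsilon\asymp p^{-2(1-\alpha)/3},\qquad p\,\varepsilon^{3/2}\asymp p^\alpha.$$

**Lemma 6** *Assume H5a,b, H6, and H7a or H7b. There is $\delta>0$ such that w.o.p., for all $m-1\le k\le n$:*

*1) $|\lambda_i(B_k)-\lambda_k^+|\le p^{-\delta}\varepsilon_k$ for $i\le r$;*

*2) for all $\eta\ge\varepsilon_k/4$ and $i,j\le k$, with $d_k(\eta)=\lambda_k^+\big(w_k-\sqrt{\eta/\beta_k^3}\big)$,*
$$1_{i=j}+\frac1kz_{ki}'(\lambda_k^++\eta-B_k)^{-1}z_{kj}=1_{i=j}\,d_k(\eta)+O\big(p^{-\delta}\sqrt\eta+\eta\big).\tag{6}$$

**Proof**

*Part 1: the local law.* For $\operatorname{Im}\omega>0$, let $g_k(\omega)$ be the solution of $f_k(g)=\omega$ with negative imaginary part. By H5b, $f_k$ is analytic in a disc of fixed radius about its nondegenerate critical point $w_k$. So, in a fixed neighbourhood of the edge,
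$$g_k(\omega)=w_k-\sqrt{(\omega-\lambda_k^+)/\beta_k^3}+O(|\omega-\lambda_k^+|),$$
and $g_k$ is an analytic function of this square root. In particular no other edge is close, and $\lambda_k^+$ is regular in the sense of [17, Definition 2.7].

Let $\Xi$ have columns $(Z_i-\theta)/\sqrt k$, $i\le k$, and put $\mathcal G(\omega)=(\omega-\Xi'\Xi)^{-1}$. By [17, Theorem 3.14] there is $\eta_0>0$ with the following property. For any $\delta'>0$ and deterministic unit vectors $u,v$, w.o.p.,
$$|\lambda_i(\Xi'\Xi)-\lambda_k^+|\le p^{\delta'-2/3}\qquad(i\le r+1),$$
$$|u'\mathcal G(\omega)v-g_k(\omega)u'v|\le p^{\delta'}\Bigg(\sqrt{\frac{|\operatorname{Im}g_k(\omega)|}{p\operatorname{Im}\omega}}+\frac1{p\operatorname{Im}\omega}\Bigg)$$
for $|\operatorname{Re}\omega-\lambda_k^+|\le\eta_0$ and $p^{-2/3}\le\operatorname{Im}\omega\le1$. Lipschitz continuity makes the second bound simultaneous in $\omega$.

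Take $\zeta=\lambda_k^++\eta$ with $\varepsilon_k/8\le\eta\le\eta_0$, and $\omega=\zeta+\mathrm ip^{-\alpha/2}\eta$. The right side above and $|g_k(\omega)-g_k(\zeta)|$ are both $O(p^{\delta'-\alpha/4}\sqrt\eta)$. The number $g_k(\zeta)$ is real, and the spectral theorem gives
$$|u'(\mathcal G(\omega)-\mathcal G(\zeta))u|\le2\,|\operatorname{Im}u'\mathcal G(\omega)u|.$$
By polarization, for $\delta<\alpha/4$,
$$u'\mathcal G(\zeta)v=g_k(\zeta)u'v+O(p^{-\delta}\sqrt\eta).$$

*Part 2: centring.* Assume H7a. Put $e=k^{-1/2}(1,\dots,1)'$ and $P=I-ee'$, so that $B_k=\Xi P\Xi'$. Interlacing gives 1). The left side of (6) is $\zeta$ times entry $(i,j)$ of
$$(\zeta-P\Xi'\Xi P)^{-1}=\mathcal G-\frac{\mathcal Gee'\mathcal G}{e'\mathcal Ge}+\frac{ee'}\zeta.$$
By Part 1 the last two terms have entries $O(\eta)$, which proves (6) for $\eta\le\eta_0$. For $\eta\ge\eta_0$ the left side is bounded, and (6) is trivial.

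*Part 3: estimated metric.* Under H7b, w.o.p. $\|M_k-I\|\le p^{\delta'-1/2}$. As $\alpha>1/4$, this is at most $p^{-2\delta}\varepsilon$ for small $\delta$ and $\delta'$. Assertion 1) follows, after decreasing $\delta$.

The matrix $M_k^{1/2}(\zeta-B_k)^{-1}M_k^{1/2}=(\zeta M_k^{-1}-\Xi P\Xi')^{-1}$ lies between the resolvents of $\Xi P\Xi'$ at $\zeta\pm Cp^{-2\delta}\varepsilon$. Apply Part 2 at these two points. For $i\ne j$, use also that $0\le N_1\le N_2$ implies $|x'N_1y|^2\le(x'N_2x)(y'N_2y)$. ■

We now connect (1) with Section 2. Put
$$\bar\lambda_k=\lambda_k^++p^{-\delta}\varepsilon_k,\qquad A_k=\frac{\bar\lambda_kI-B_k}{\varepsilon_k},\qquad h_k=\frac{2a_k\varepsilon_k}{1+a_k\bar\lambda_k}.$$
Then $I+a_kB_k$ is a positive multiple of $I-\frac12h_kA_k$. The definition of $\varepsilon_k$ gives
$$2h_k\sim\frac1{kw_k^2\beta_k^{3/2}\sqrt{\varepsilon_k}}.\tag{7}$$
Thus $\sum_{k=m}^{n-1}h_k\asymp p^{(1-\alpha)/3}$, and a sum in H2a has $O(p\sqrt\varepsilon)$ terms. Let $\Omega$ be the event on which the bounds of Lemma 6 hold and $\Xi\Xi'\le\bar\lambda_kI$ at every step. H1a holds with $b_*=C/\varepsilon$, and H1b holds too, in either direction of time.

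For $1\le b\le2b_*$, put $\zeta_k=\bar\lambda_k+b\varepsilon_k$, $\;\eta=\zeta_k-\lambda_k^+$ and $G_k=(\zeta_k-B_k)^{-1}$, so that $R_k(b)=\varepsilon_kG_k$. From $f_{k-1}=f_k+(f_k-1/w)/(k-1)$ we get $\lambda_{k-1}^+=\lambda_k^++(\lambda_k^+-1/w_k)/k+O(p^{-2})$. Hence
$$\zeta_k^-:=\frac{k-1}k\,\zeta_{k-1}=\zeta_k-\frac1{kw_k}+O(\eta/p).\tag{8}$$
Finally, with $z=z_{kk}$, under H7a,
$$B_k=\frac{k-1}kB_{k-1}+\frac{zz'}{k-1}.\tag{9}$$

### 3.1 General covariance matrix, with known or estimated metric

**Corollary 7** *Assume H3', H5a,b, H6, and H7a or H7b. Then, for $i\le r$, in probability,*
$$\frac{\sum_{k=m}^{n-1}a_k\big(\lambda_i(B_k)-W_k^i\big)}{\sum_{k=m}^{n-1}a_k\varepsilon_k}\longrightarrow\nu_1.$$

**Proof**

By Lemma 6, $\varepsilon_k\langle X_k^i,A_kX_k^i\rangle=\lambda_i(B_k)-W_k^i+O(p^{-\delta}\varepsilon)$. It therefore suffices to apply Corollary 4 to the reversed sequence $A_{n-1},\dots,A_{m-1}$. Only H2a remains to be checked.

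*Part 1: the reversed filtration.* Let $\mathcal F_k$ be generated by the unordered sample $Z_1,\dots,Z_k$ and by $Z_{k+1},Z_{k+2},\dots$ These $\sigma$-fields increase as $k$ decreases. Given $\mathcal F_k$, the vector $z$ is uniformly distributed among $z_{k1},\dots,z_{kk}$, so
$$E[zz'\mid\mathcal F_k]=B_k.$$
Fix $b$, and let $u=u_k$ be $\mathcal F_k$-measurable with norm at most 1. The event that the bounds of Lemma 6 hold at step $k$ belongs to $\mathcal F_k$, and we replace $u_k$ by 0 outside it.

An error in $G_{k-1}-G_k$ is negligible for H2a if its norm is $o(p^{-1}\varepsilon^{-3/2})$. Errors $O(p^{-1}\varepsilon^{-1}+p^{-2}\varepsilon^{-3})$ are smaller than this by a power of $p$. The change from $\varepsilon_k$ to $\varepsilon_{k-1}$ produces an error of that kind.

*Part 2: the drift under H7a.* Let $H=(\zeta_k^--B_k)^{-1}$, which is $\mathcal F_k$-measurable. By (8), $H=G_k+G_k^2/(kw_k)$ up to a negligible error. By (9) and the Sherman–Morrison formula,
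$$\frac k{k-1}G_{k-1}=\widetilde H:=H-\frac{Hzz'H}{k-1+z'Hz}.$$
By (6), the denominator is $k\,d_k(\eta)(1+o(\sqrt\varepsilon))$. Put $\gamma_k=\frac{\varepsilon_k}k(u'Hz)^2$. Then
$$u'(R_{k-1}-R_k)u=\frac{\varepsilon_k}{kw_k}u'G_k^2u-\big(1+o(\sqrt\varepsilon)\big)\frac{\gamma_k}{d_k(\eta)}+o(h_k).$$
Since $HB_kH=\zeta_k^-H^2-H$,
$$E[\gamma_k\mid\mathcal F_k]=\frac{\varepsilon_k\lambda_k^+}ku'G_k^2u+o(h_k)=O\Big(\frac1{p\varepsilon}\Big).$$

Part 3 will show that
$$\sum_k\frac{\gamma_k-E[\gamma_k\mid\mathcal F_k]}{d_k(\eta)}=o_*(1).\tag{10}$$
It follows that $\sum\gamma_k=O(\varepsilon^{-1/2})$ w.o.p., so the factor $1+o(\sqrt\varepsilon)$ can be dropped. Up to $o_*(1)$, the sum of the increments is then the sum of
$$\frac{\varepsilon_k}k\Big(\frac1{w_k}-\frac1{w_k-\sqrt{\eta/\beta_k^3}}\Big)u'G_k^2u=-2\sqrt b\,h_k\,u'R_k^2u+o(h_k),$$
where we used (7) and $\eta\sim b\varepsilon_k$. This is H2a.

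*Part 3: proof of (10).* Given $\mathcal F_k$, the variable $\gamma_k$ is uniform among the numbers $\gamma_{ki}=\frac{\varepsilon_k}k(u'Hz_{ki})^2$, whose total is $O(1/\varepsilon)$. We show that this total cannot be concentrated on few observations, whatever $u$ is. We have
$$\varepsilon_kH^2\le2\big((\zeta_k^--\tfrac12\varepsilon_k-B_k)^{-1}-H\big).$$
By (6), the Gram matrix of the vectors $z_{ki}/\sqrt k$ for the form on the right has diagonal entries $O(\sqrt\varepsilon)$ and other entries $O(p^{-\delta}\sqrt\varepsilon)$. Bounding the norm of a principal submatrix by its row sums, we get, for every set $\mathcal I$ of indices,
$$\sum_{i\in\mathcal I}\gamma_{ki}\le C\sqrt\varepsilon\,\big(1+|\mathcal I|p^{-\delta}\big).$$

So the $\lceil p^\delta\rceil$ largest values have sum $O(\sqrt\varepsilon)$, and each remaining value is $O(p^{-\delta}\sqrt\varepsilon)$. Consequently
$$\gamma_k=O(\sqrt\varepsilon),\qquad E[\gamma_k^2\mid\mathcal F_k]\le\frac Cp\big(\varepsilon+p^{-\delta}\varepsilon^{-1/2}\big).$$
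The martingale in (10) has increments $O(\sqrt\varepsilon)$ and total conditional variance $O(\varepsilon^{3/2}+p^{-\delta})$. Both are bounded by a negative power of $p$, so Freedman's inequality [19] gives (10).

*Part 4: the estimated metric.* Under H7b, put $I+\Delta=M_kM_{k-1}^{-1}$. The matrix $\Delta$ is diagonal, with entries
$$\Delta_{ll}=\frac1{k-2}\Big(1-\frac k{k-1}z_l^2\Big),$$
where $z_l$ is component $l$ of $z$. Hence $E[\Delta\mid\mathcal F_k]=0$. For any $\delta'>0$, we have $\|\Delta\|\le p^{\delta'-1}$ on an $\mathcal F_k$-measurable event of overwhelming probability, outside which we again set $u_k=0$. With $\widetilde H$ as defined in Part 2, the update becomes
$$\frac k{k-1}G_{k-1}=(I+\Delta)^{1/2}\big(\widetilde H^{-1}+\zeta_k^-\Delta\big)^{-1}(I+\Delta)^{1/2}.$$
For small $\delta'$ this is $\widetilde H-\zeta_k^-\widetilde H\Delta\widetilde H$ up to a negligible error. Parts 2 and 3 apply unchanged to $\widetilde H$.

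The variables $\varepsilon_k\zeta_k^-u'H\Delta Hu$ are martingale differences bounded by $Cp^{\delta'-1}/\varepsilon$. The squares of these bounds sum to $O(p^{2\delta'-\alpha})$, so by Azuma's inequality the martingale is $o_*(1)$.

It remains to replace $H$ by $\widetilde H$ in this martingale. Part 3 gives $\|Hz\|^2/k=O(\varepsilon^{-1/2})$, whence $\|(H-\widetilde H)u\|^2\le C\varepsilon^{-3/2}\gamma_k$. By the Cauchy–Schwarz inequality, the replacement costs w.o.p. at most
$$Cp^{\delta'-1}\varepsilon^{-3/4}\sum_k\sqrt{\gamma_k}=O\big(p^{\delta'-1/2}\varepsilon^{-3/4}\big)=O\big(p^{\delta'-\alpha/2}\big).$$
Thus H2a holds in this case too. ■

**Remark 8** *The numerator in Corollary 7 is of order $p^{(1-\alpha)/3}$. If the same steps were applied to one frozen matrix, the volume identity of Corollary 4 would bound it, for $i=1$, by $O(\log p)$. The lag is therefore caused by the motion of $B_k$.*

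### 3.2 Identity covariance matrix

For $\Sigma=I$,
$$w_k=\frac1{1+\sqrt{p/k}},\qquad\lambda_k^+=w_k^{-2},\qquad\beta_k^3=w_k^{-4}\sqrt{k/p},\qquad\varepsilon_k=(p/k)^{1/6}(4ka_k)^{-2/3}.$$

**Corollary 9** *Assume H3', H5a with $\Sigma=I$, H6 and H7a. Let $V_1,\dots,V_p$ be orthonormal eigenvectors of $B_n$, in the order of the eigenvalues. For $i\le r$, the measure giving mass $\langle X_n^i,V_j\rangle^2$ to the point $(\lambda_1(B_n)-\lambda_j(B_n))/\varepsilon_n$ converges in probability to $\mu_*$ for the Wasserstein distance of order 1. In particular (2) holds, and $\max_j|\langle X_n^i,V_j\rangle|\to0$ in probability.*

**Proof**

We apply Theorem 5 to $A_m,\dots,A_n$, with $T_k$ generated by the initial frame and $Z_1,\dots,Z_k$.

(H4) Apply Corollary 7 to the first half of the interval, measured by $\sum h_k$. With probability tending to 1, some step in it satisfies $\sum_{i\le r}\langle X_k^i,A_kX_k^i\rangle\le2r\nu_1$. As $A_k\ge0$, this bounds its quadratic form on the span of the frame.

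(H2a,b) Let now $H=(\zeta_k-\frac{k-1}kB_{k-1})^{-1}$, which is $T_{k-1}$-measurable. By (8) and (9),
$$H=G_{k-1}-\frac{G_{k-1}^2}{kw_k}+O(\mathcal E),\qquad\mathcal E=\frac1{p\eta}+\frac1{p^2\eta^3},$$
$$G_k=H+\Big(1+\frac{z'G_kz}{k-1}\Big)\frac{Hzz'H}{k-1},\qquad z=\frac{k-1}k\big(\xi_k-\bar\xi_{k-1}\big).$$
Let $u$ be $T_{k-1}$-measurable with norm at most 1, and set it to 0 if the bounds defining $\Omega$ fail at step $k-1$. Put $\gamma_k=\frac{\varepsilon_k}k(u'Hz)^2$. On $\Omega$, by (6),
$$u'(R_k-R_{k-1})u=-\frac{\varepsilon_k}{kw_k}u'G_{k-1}^2u+\big(d_k(\eta)+O(p^{-\delta}\sqrt\eta+\eta)\big)\gamma_k+O(\varepsilon\mathcal E).\tag{11}$$

The bound on $\Xi\Xi'$ at step $k-1$ gives $\bar\xi_{k-1}\bar\xi_{k-1}'\le\bar\lambda_{k-1}I-B_{k-1}\le2H^{-1}$. Thus $(u'H\bar\xi_{k-1})^2=O(1/\eta)$, and
$$E[\gamma_k\mid T_{k-1}]=\frac{\varepsilon_k}ku'G_{k-1}^2u+O(\varepsilon\mathcal E),\qquad E[\gamma_k^q\mid T_{k-1}]\le C_q(p\varepsilon)^{-q}.$$
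Since $\lambda_k^+=w_k^{-2}$, we also have
$$d_k(\eta)-\frac1{w_k}=-\frac{\sqrt\eta}{w_k^2\beta_k^{3/2}}.\tag{12}$$

Take the expectation of (11) on $\Omega$. By the Cauchy–Schwarz inequality, the indicator changes the mean of $\gamma_k-E[\gamma_k\mid T_{k-1}]$ by less than any power of $p^{-1}$. The result is $O(\varepsilon p^{-1}\eta^{-3/2})=O(h_kb^{-3/2})$, uniformly for $1\le b\le2b_*$. This is H2b.

For fixed $b$, Burkholder's inequality bounds every $L^q$ norm of $\sum d_k(\eta)(\gamma_k-E[\gamma_k\mid T_{k-1}])$ by
$$C_q\frac{(p\sqrt\varepsilon)^{1/2}}{p\varepsilon}=O(p^{-\alpha/2}).$$
So this martingale is $o_*(1)$, and $\sum\gamma_k=O(\varepsilon^{-1/2})$ w.o.p. Summing (11) and using (12) and (7) gives H2a.

Theorem 5 now applies, and Lemma 6 allows us to replace $\bar\lambda_n$ by $\lambda_1(B_n)$ or $\lambda_i(B_n)$. The last assertion holds because $\mu_*$ has no atom. ■

## 4 Conclusion

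Under the assumptions of Section 3, the normed process using all past observations stays behind batch PCA by $\nu_1\varepsilon_k$ on a time average. The law of the data enters only through the spectrum of $\Sigma$, and for $\alpha>1/4$ estimating the variances does not change the constant. The lag exceeds the Tracy–Widom scale $k^{-2/3}$ by a factor of order $a_k^{-2/3}$. For identity covariance and metric the law holds at a given step, and the iterate becomes orthogonal to every individual batch eigenvector although its explained variance is asymptotically optimal.

For a general $\Sigma$ we have proved only the time-averaged statement. We have not treated mini-batches, detached eigenvalues, the exponents $\alpha=0$ and $\alpha=1$, or a process run from the first observation with no perturbation at step $m$. The formula suggests that a constant step is critical, since the lag would then reach the Tracy–Widom scale.
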